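# A PARITY LAW FOR THE HYBRID ALTERNATING EXTRA-GRADIENT AND NEWTON'S METHOD IN TENSOR SWAMPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid alternating extra-gradient and Newton's method (HAEN) of Zhang and Yang has two free step-sizes in each subproblem, and was observed to shorten swamps. We ask whether these step-sizes can change the order of convergence in a swamp. In a regular swamp, where the $R$ rank-one terms merge into $q<R$ groups, the error of alternating least-squares (ALS) has order $1/k$. We prove that the best order attainable by descent steps with relaxation factors bounded away from zero is either $1/k^2$ or $1/k$. The null space of an explicit skew-symmetric matrix of order $R-q$ decides which. Whenever $1/k^2$ is attainable, one simple rule attains it, without momentum or tuning. A swamp with one diverging pair can always be accelerated. If all dimensions are at least $R$, then for almost every tensor no regular swamp with $R-q$ even can be.

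**Key words:** *alternating least-squares, extra-gradient, over-relaxation, swamp, tensor decomposition*

**Mathematics Subject Classification:** *15A69, 65K05, 90C26*

## 1 Introduction

Let $\mathscr A\in\mathbb R^{n_1\times\cdots\times n_d}$ with $d\ge3$. We study alternating methods for the canonical polyadic approximation problem

$$\min_{\boldsymbol X}\ F(\boldsymbol X)=\frac12\Big\|\mathscr A-\sum\nolimits_{s=1}^R\boldsymbol x_{1,s}\circ\cdots\circ\boldsymbol x_{d,s}\Big\|_F^2,\tag{1.1}$$

where $\boldsymbol X=(X_1,\dots,X_d)$ and $X_i=(\boldsymbol x_{i,1},\dots,\boldsymbol x_{i,R})$.

The ALS converges linearly near a nondegenerate minimizer [14]. However, (1.1) can fail to have a minimizer on a set of data of positive volume [2]. Groups of rank-one terms then diverge while their sums stay bounded [5, 12]. In practice the terms of a group usually become proportional [13]. Such degeneracy is a classical cause of the slow phases known as swamps [6, 10], whose dynamics were studied in [8].

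Many remedies have been tried. Momentum with restarts works well in experiments [7]. For two blocks, step-sizes alone provably improve the linear rate, both for least-squares problems [11] and for low-rank matrices [9]. The latter result rests on Young's theory of over-relaxation [15], which is used in [9] only as a heuristic for the optimal step with more blocks. None of these rate results applies to diverging iterates. Zhang and Yang [16] proposed HAEN and its regularized version HRAEN, in which a gradient prediction is followed by a Newton correction. They stressed the freedom in the two step-sizes and reported shorter swamps. Their analysis assumes bounded iterates and gives no rate.

This leads to our question: *can the step-sizes of HAEN change the order of convergence in a swamp, and in which swamps?* We answer it for all orders $d\geq 3$, ranks and group sizes. The swamp is assumed to satisfy second-order sufficient conditions (Definition 2.1), and the steps to be admissible in the sense of Sect. 3. The ALS, and HAEN with the parameters of [16], have error of order $k^{-1}$. For $n_i\ge R$ and $q$ groups, counting each non-diverging term as a group, the best attainable order is as follows.

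| Diverging groups | Best order |
|---|---|
| one pair | $k^{-2}$, always |
| one group of even size | $k^{-2}$, for almost every $\mathscr A$ |
| $R-q$ even (two pairs, one triple, ...) | $k^{-1}$, for almost every $\mathscr A$ |
| $R-q$ odd, at least two diverging groups | each order occurs on an open set of $\mathscr A$ |

The lower bounds allow step-sizes chosen with full knowledge of the problem. We also show that HRAEN is polynomially slower than the ALS in every regular swamp.

Three ideas are borrowed. Over-relaxation with a factor near 2 was interpreted as damped inertial motion by Garabedian [3]. Damping controlled by the velocity was studied for optimization in [1]. The perturbed energy in Lemma 5.1 is of the type used for nonlinearly damped waves [4]. To our knowledge, the criterion for acceleration and the resulting parity law are new.

Sect. 2 defines regular swamps, and Sect. 3 gives the step-size rule. Sect. 4 derives a balance law for one sweep, from which the rates follow in Sect. 5. The parity law is proved in Sect. 6, and Sect. 7 lists what remains open.

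## 2 Preliminary

All norms are Euclidean. The symbol $[t^l]$ extracts the coefficient of $t^l$, and a prime denotes $d/dt$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

**Grouped coordinates.** Fix a *type* $R=r_1+\dots+r_q$, where $r_j\ge2$ for $j\le m$, $r_j=1$ for $j>m$, and $m\ge1$. The index set $\mathcal I=\{(j,l):1\le l<r_j\}$ has $R-q$ elements. For $\mu\in\mathbb R^{\mathcal I}$ put

$$\chi_j(t)=t^{r_j}-\sum\nolimits_{l}\mu_{j,l}\,t^{r_j-1-l}.$$

Let $\mathcal C$ be the open set of $\mu$ for which every $\chi_j$ has simple real roots. The roots $\theta$ of $\chi_j$ sum to zero, and $\mu_{j,l}$ is homogeneous of degree $l+1$ in them. On $\mathcal C$ we have, for $j\le m$,

$$\mu_{j,1}=\tfrac12\sum\nolimits_\theta\theta^2>0,\qquad|\mu_{j,l}|\le C\mu_{j,1}^{(l+1)/2}.\tag{2.1}$$

Let $Y=(Y_1,\dots,Y_d)$ and $Y_i=(y_{i1},\dots,y_{iq})$, where $y_{ij}(t)$ is an $\mathbb R^{n_i}$-valued polynomial of degree less than $r_j$. Define

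$$P_j=y_{1j}\circ\cdots\circ y_{dj},\qquad\Phi(Y,\mu)=\sum\nolimits_j[t^{r_j-1}](P_j\bmod\chi_j),\qquad G=\tfrac12\|\mathscr A-\Phi\|^2.$$

These are polynomial in $(Y,\mu)$. For $\mu\in\mathcal C$, Lagrange interpolation gives

$$\Phi(Y,\mu)=\sum_j\sum_{\chi_j(\theta)=0}\frac{y_{1j}(\theta)\circ\cdots\circ y_{dj}(\theta)}{\chi_j'(\theta)}.\tag{2.2}$$

We say that $(Y,\mu)$ *represents* $\boldsymbol X$ if the columns of $X_i$ are $c_{ij\theta}\,y_{ij}(\theta)$, with scalars satisfying $\prod_ic_{ij\theta}=1/\chi_j'(\theta)$. Then $F(\boldsymbol X)=G(Y,\mu)$. For fixed $\mu$ and fixed scalars, $Y_i\mapsto X_i$ is a linear bijection.

As $\mu\to0$, (2.2) is the familiar approximation of a derivative by a divided difference. For $d=3$ and a pair $y_i=\boldsymbol a_i+t\boldsymbol b_i$, the limit is the tensor $\boldsymbol b_1\circ\boldsymbol a_2\circ\boldsymbol a_3+\boldsymbol a_1\circ\boldsymbol b_2\circ\boldsymbol a_3+\boldsymbol a_1\circ\boldsymbol a_2\circ\boldsymbol b_3$ of [2].

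**Change of representation.** Take $\tau\in\mathbb R^{\mathcal I}$ and scalar polynomials $g=(g_{ij})$ with $\deg g_{ij}<r_j$ and $\sum_ig_{ij}=0$. In each group, omitting $j$, set

$$\varphi=\sum_l\tau_lt^l,\qquad\psi=t+\varphi-\frac1r\sum_\theta\varphi(\theta),\qquad w=\frac1{\psi'(t)}\prod_\theta\frac{\psi(t)-\psi(\theta)}{t-\theta}.$$

Define $(\tilde Y,\tilde\mu)$ by

$$\tilde\chi=\prod\nolimits_\theta(t-\psi(\theta)),\qquad\tilde y_i(\psi(t))\equiv e^{g_i}w^{\delta_{i1}}y_i\pmod\chi.\tag{2.3}$$

All expressions are symmetric in the roots. For small $(\mu,\tau)$, the element $\psi'$ is invertible modulo $\chi$, and $1,\psi,\dots,\psi^{r-1}$ is a basis modulo $\chi$. Hence (2.3) is analytic in all its arguments, including at $\mu=0$. It is the identity when $(g,\tau)=0$.

For $\mu\in\mathcal C$ we have $\tilde\mu\in\mathcal C$ and $\tilde\chi'(\psi(\theta))=w(\theta)\chi'(\theta)$. Thus $(\tilde Y,\tilde\mu)$ represents the same $\boldsymbol X$. By analyticity, (2.3) preserves $\Phi$ and $G$ for all small $\mu$.

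At $(Y,0)$, the derivative of $\tilde Y$ in the direction $(g,\tau)$ is

$$\xi(g,\tau)_{ij}=\gamma_{ij}y_{ij}-\varphi_jy_{ij}'\bmod t^{r_j},\qquad\gamma_{ij}=g_{ij}+\delta_{i1}(r_j\varphi_j/t-\varphi_j').\tag{2.4}$$

Let $K$ be the space of all $\xi(g,\tau)$, and let $J=(J_1,\dots,J_d)=D_Y\Phi(Y,0)$. Then $K\subseteq\ker J$.

**Definition 2.1.** A point $Y^*$ is a *regular swamp* of $\mathscr A$ if the following hold at $(Y^*,0)$.

- **(S1)** All $y_{ij}(0)$ are nonzero, $y_{ij}(0)$ and $y'_{ij}(0)$ are linearly independent for $j\le m$, and $\ker J=K$.
- **(S2)** $\nabla_YG=0$, and $\mathbf H:=\nabla^2_YG$ is positive definite on $K^\perp$.
- **(S3)** $\kappa_j:=\partial G/\partial\mu_{j,1}>0$ for $j\le m$.

We write $F^*=G(Y^*,0)$.

These are second-order sufficient conditions, modulo (2.3), with strict complementarity for the constraints $\mu_{j,1}\ge0$. For $n_i\ge R$, every type occurs on an open set of tensors (Lemma 6.1).

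We record two consequences. First, differentiating the invariance of $G$ gives $\mathbf HK=0$. Second, if the $i$th block of $\xi(g,\tau)$ vanishes, then comparing lowest-order terms in (2.4) gives $\tau=0$ and $g_{ij}=0$ for all $j$. So $(g,\tau)\mapsto\xi(g,\tau)$ is injective, and no nonzero element of $K$ is supported in one block. In particular $\mathbf H_{ii}=J_i^\top J_i\succ0$.

**The matrix $\Sigma$.** Let $\mathcal G$ be the span of the $R$ tensors $[t^l]P_j$, $0\le l<r_j$, evaluated at $Y^*$. They are independent, since $J_1$ is injective. Let $Q$ be the orthogonal projector onto $\mathcal G^\perp$. For $a=(j,l)\in\mathcal I$ put

$$Z_{a,i}=Q\,[t^{r_j-1-l}]\big(y_{1j}\circ\cdots\circ y_{ij}'\circ\cdots\circ y_{dj}\big).$$

Define the skew-symmetric matrix

$$\Sigma_{ab}=\frac12\sum_{i,h=1}^d\operatorname{sgn}(i-h)\langle Z_{a,i},Z_{b,h}\rangle,\qquad a,b\in\mathcal I.\tag{2.5}$$

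**Definition 2.2.** A regular swamp is *fast* if there is $v\in\ker\Sigma$ with $v_{j,1}>0$ for all $j\le m$. Otherwise it is *slow*.

## 3 The Proposed Step-Sizes

A sweep updates $X_1,\dots,X_d$ in this order. As a function of the active factor $X$, the objective is $f(X)=\frac12\|A-XM^\top\|^2$, with partial Hessian $H=M^\top M$. The update of [16] is as follows.

> **HAEN**
> $$\bar X=X-\beta\nabla f(X),\qquad X^+=X-\omega\nabla f(\bar X)H^\dagger.$$

The step-sizes $\beta\ge0$ and $\omega>0$ may change at every update. The choice $(\beta,\omega)=(0,1)$ gives the ALS.

Suppose that $H\succ0$, and put $\Omega=\omega(I-\beta H)$. We call the eigenvalues of $\Omega$ the *relaxation factors*, and assume that they are positive. Since $\nabla f(\bar X)=\nabla f(X)(I-\beta H)$, the step is $\Delta=X^+-X=-\nabla f(X)\Omega H^{-1}$. With $L=H(\Omega^{-1}-\frac12I)$, it follows that

$$\nabla f(X+\tfrac12\Delta)=-\Delta L,\qquad f(X)-f(X^+)=\langle\Delta L,\Delta\rangle.\tag{3.1}$$

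The second identity is (4.11) of [16]. Thus descent holds for all $X$ exactly when no relaxation factor exceeds 2.

**Definition 3.1.** Step-sizes are *admissible* if all relaxation factors lie in $[\omega_0,2]$ for some fixed $\omega_0>0$. They are *strictly admissible* if all lie in $[\omega_0,2-\omega_0]$.

**Remark 3.2.** Proposition 4.2 of [16] asserts descent for $\omega<2/(1-\beta\lambda_{\max}(H))$. This bound needs $\lambda_{\min}$ in place of $\lambda_{\max}$. Indeed, for $A=0$, $H=\operatorname{diag}(1,3)$, $\beta=\frac14$ and $\omega=4$, the point $X=(1,0)$ is sent to $(-2,0)$, and $f$ is quadrupled. The HAEN experiments of [16] are unaffected, since their relaxation factors lie in $[\frac43,\frac{56}{39}]$.

We propose to control the step-sizes by the Newton decrement $\nu$ of the subproblem.

> **Decrement rule**
> $$\nu=\langle\nabla f(X)H^\dagger,\nabla f(X)\rangle^{1/2},\qquad\omega=\frac2{1+\nu},\qquad0\le\beta\lambda_{\max}(H)\le\frac\nu{1+\nu}.\tag{3.2}$$

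Any $\beta$ in this range may be used, including $0$. The rule is admissible because $\nu^2\le2F(\boldsymbol X^{(0)})$, and it gives

$$\tfrac12\nu H\preceq L\preceq(\nu+\tfrac12\nu^2)H.\tag{3.3}$$

HRAEN applies the same update to $f+\frac\alpha2\|\cdot-X\|^2$, with fixed $\alpha>0$. Put $\hat H=H+\alpha I$ and $\hat\Omega=\omega(I-\beta\hat H)$. Then (3.1) holds with

$$L=\hat H(\hat\Omega^{-1}-\tfrac12I)+\tfrac\alpha2I.\tag{3.4}$$

## 4 One-Step Balance Property

In Sects. 4 and 5, $Y^*$ is a fixed regular swamp. A representation $(Y^*+x,\mu)$ is *normal* if $x\in K^\perp$, $\mu\in\mathcal C$, and both are small. We write $E=G(Y^*+x,\mu)-F^*$ and $\nabla G=\nabla_YG(Y^*+x,\mu)$. Constants may depend on $\mathscr A$, $Y^*$ and, where admissibility is used, $\omega_0$.

**Lemma 4.1.** *For normal representations,*

$$E\asymp\|x\|^2+\|\mu\|\asymp\|\nabla G\|^2+\|\mu\|.\tag{4.1}$$

*Proof.* Taylor's formula and (2.1) give

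$$E=\tfrac12\langle x,\mathbf Hx\rangle+\sum_{j\le m}\kappa_j\mu_{j,1}+O(\|x\|^3+\|x\|\|\mu\|+\|\mu\|^{3/2}).$$

Also $\nabla G=\mathbf Hx+O(\|x\|^2+\|\mu\|)$. Now apply (S2), (S3) and (2.1). □

Consider a sweep from a point with normal representation $(Y,\mu)$. Keeping $\mu$ and the scalars $c_{ij\theta}$ fixed, write its result as $Y+\Delta$. Let $\Delta_{<i}$ consist of the first $i-1$ blocks of $\Delta$, padded with zeros. Define

$$D_i=\nabla^2_{ii}G(Y+\Delta_{<i},\mu),\qquad\zeta_i=\nabla_iG(Y+\Delta_{<i}+\tfrac12\Delta_i,\mu).$$

The bijection $Y_i\mapsto X_i$ pulls the quadratic form of $H$ back to $D_i$. It pulls that of $L$ back to a symmetric operator $\Gamma_i$. Inequalities between $L$ and $H$ therefore carry over to $\Gamma_i$ and $D_i$, however ill-conditioned $H$ is. By (3.1),

$$\zeta_i=-\Gamma_i\Delta_i,\qquad E-E^+=\sum\nolimits_i\langle\Delta_i,\Gamma_i\Delta_i\rangle.\tag{4.2}$$

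**Lemma 4.2.** *Suppose that $L\succeq0$ in each update. Then $\|\Delta\|\le C\|\nabla G\|\le C\sqrt E$. A change of representation with $(g,\tau)=O(\|\Delta\|)$ gives the new point a normal representation satisfying*

$$x^+=x+\Delta+\xi(g,\tau)+O(\sqrt E\|\Delta\|),\tag{4.3}$$

$$\log\mu^+_{j,1}=\log\mu_{j,1}+2\tau_{j,1}+O(\sqrt E\|\Delta\|),\qquad j\le m.\tag{4.4}$$

*For admissible HAEN steps, moreover,*

$$\|\Delta\|\asymp\|\nabla G\|,\qquad\|\zeta\|^2\le C(E-E^+).\tag{4.5}$$

*Proof.* Near $(Y^*,0)$ we have $D_i\succeq cI$, so $H\succ0$. By (4.2),

$$-(\tfrac12D_i+\Gamma_i)\Delta_i=\nabla_iG(Y+\Delta_{<i},\mu)=\nabla_iG(Y,\mu)+O(\|\Delta_{<i}\|).\tag{4.6}$$

Induction on $i$ shows that the intermediate points stay near $Y^*$ and that $\|\Delta\|\le C\|\nabla G\|$. For admissible steps, $0\preceq\Gamma_i\preceq CI$. Then (4.6) and (4.2) give (4.5).

The map $(g,\tau)\mapsto\xi(g,\tau)$ is a bijection onto $K$. By the implicit function theorem, the condition $\tilde Y-Y^*\in K^\perp$ determines $(g,\tau)$ analytically near $(Y^*,0)$. This function vanishes on normal representations, so it is $O(\|\Delta\|)$ at $(Y+\Delta,\mu)$. Expanding (2.3) gives (4.3).

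The vector $\boldsymbol\theta$ of roots of $\chi_j$ becomes $(1+\tau_{j,1})\boldsymbol\theta+O(\|\tau\|\|\boldsymbol\theta\|^2)$. Since $\|\boldsymbol\theta\|\le C\sqrt E$, (2.1) gives (4.4). □

Let $S$ be the skew-symmetric operator with blocks $S_{ih}=\frac12\operatorname{sgn}(i-h)\mathbf H_{ih}$. The next lemma identifies its restriction to $K$.

**Lemma 4.3.** *For each $a\in\mathcal I$ there is $g^a$ such that $\xi^a:=\xi(g^a,e_a)$ satisfies*

$$\langle\xi^a,S\,\xi(g,\tau)\rangle=(\Sigma\tau)_a\qquad\text{for all }(g,\tau).$$

*Proof.* For $\xi,\tilde\xi\in K$ and $i\ne h$,

$$\langle\xi_i,\mathbf H_{ih}\tilde\xi_h\rangle=\langle J_i\xi_i,J_h\tilde\xi_h\rangle+\big\langle\Phi(Y^*,0)-\mathscr A,\ \partial_i\partial_h\Phi[\xi_i,\tilde\xi_h]\big\rangle.$$

Insert (2.4) into the second derivative. A term in which $y_{ij}$ or $y_{hj}$ is undifferentiated lies in the range of $J$, because scalar polynomials can be moved between the factors. By (S2), such terms are orthogonal to $\Phi(Y^*,0)-\mathscr A$. The remaining term is

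$$\sum\nolimits_j[t^{r_j-1}]\,\varphi_j\tilde\varphi_j\,(\cdots\circ y_{ij}'\circ\cdots\circ y_{hj}'\circ\cdots).$$

It is symmetric in $i$ and $h$, so it cancels against $\operatorname{sgn}(i-h)$. Hence

$$\langle\xi,S\tilde\xi\rangle=\tfrac12\sum\nolimits_{i,h}\operatorname{sgn}(i-h)\langle J_i\xi_i,J_h\tilde\xi_h\rangle.\tag{4.7}$$

By (2.4), $QJ_i\xi(g,\tau)_i=-\sum_b\tau_bZ_{b,i}$. The contribution of $g$ to $J_i\xi_i$ is $\sum_j[t^{r_j-1}]g_{ij}P_j$, which can be any element of $\mathcal G$. Choose $g^a$ so that $J_i\xi^a_i\perp\mathcal G$ for $i<d$. The same then holds for $i=d$, since $\sum_iJ_i\xi^a_i=0$. Thus $J_i\xi_i^a=-Z_{a,i}$, and (4.7) reduces to the claim. □

Define a *momentum* $p\in\mathbb R^{\mathcal I}$ and a *force* $\rho\in\mathbb R^{\mathcal I}$ by

$$p_a=\langle\xi^a,Sx\rangle,\qquad\rho_{j,1}=2\kappa_j\mu_{j,1},\qquad\rho_{j,l}=0\quad(l\ge2).$$

Note that $\|p\|\le C\sqrt E$ and $\|\rho\|\asymp\|\mu\|\le CE$.

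**Proposition 4.4 (Balance law).** *For normal representations, $E\le C\|\nabla G\|$. For a sweep as in Lemma 4.2,*

$$p^+-p-\Sigma\tau=\rho+O\big(\|\zeta\|+\sqrt E\,\|\Delta\|+E^{3/2}\big).\tag{4.8}$$

*Proof.* Let $(\hat\xi^a,\dot\mu^a)$ be the derivative of (2.3) at the current point $(Y,\mu)$ in the direction $(g^a,e_a)$. Then $\hat\xi^a=\xi^a+O(\sqrt E)$.

For $a=(j,l)$, only the $j$th group of $\dot\mu^a$ is nonzero, and $\dot\mu^a_{j,n}$ is homogeneous of degree $l+n$ in the roots. It equals $2\mu_{j,1}$ if $l=n=1$, and is $O(E^{3/2})$ otherwise. The invariance of $G$ therefore gives

$$\langle\hat\xi^a,\nabla G\rangle=-\langle\dot\mu^a,\nabla_\mu G\rangle=-\rho_a+O(E^{3/2}).\tag{4.9}$$

Thus $\|\mu\|\le C(\|\nabla G\|+E^{3/2})$. Together with (4.1), this yields $E\le C\|\nabla G\|$.

Next, the blocks of $\frac12\mathbf H+S$ are $\mathbf H_{ih}$ for $h<i$, $\frac12\mathbf H_{ii}$ for $h=i$, and zero for $h>i$. Hence

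$$\zeta=\nabla G+(\tfrac12\mathbf H+S)\Delta+O(\sqrt E\|\Delta\|).$$

Take the inner product with $\hat\xi^a$, and use (4.9) and $\mathbf H\xi^a=0$. We obtain

$$\langle\xi^a,S\Delta\rangle=\rho_a+O(\|\zeta\|+\sqrt E\|\Delta\|+E^{3/2}).$$

By (4.3) and Lemma 4.3, the left side equals $p_a^+-p_a-(\Sigma\tau)_a+O(\sqrt E\|\Delta\|)$. □

**Remark 4.5.** Along $\ker\Sigma$, the force in (4.8) changes the momentum, so its effect can accumulate over many sweeps. Along the range of $\Sigma$, the force determines the average displacement $\tau$ itself, as for a charge drifting in a magnetic field. The next section turns this distinction into rates.

## 5 Convergence Analysis

We first prove an upper bound for fast swamps (Lemma 5.1). We then bound the progress that any admissible steps can make (Lemma 5.2), and combine the two in Theorem 5.3.

Let $\mathcal U$ be the set of $\boldsymbol X$ having a normal representation with $\|x\|^2+\|\mu\|<\varepsilon$, where $\varepsilon$ is small and fixed. This set is nonempty. It is open because the normalization in Lemma 4.2 is continuous.

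Let $\boldsymbol X^{(0)}\in\mathcal U$, suppose that $L\succeq0$ in all updates, and put $E_k=F(\boldsymbol X^{(k)})-F^*$. Then Lemma 4.2 applies to every sweep. Indeed, $E_k\le E_0\le C\varepsilon$ and (4.1) keep the $k$th representation within $O(\sqrt\varepsilon)$ of $(Y^*,0)$. The next one is then also within $O(\sqrt\varepsilon)$, where (4.1) is valid. In particular $E_k>0$ for all $k$.

By (2.1) and (2.2), every rank-one term of group $j$ has norm at least

$$cE_k^{-(r_j-1)/2}.\tag{5.1}$$

So when $E_k\to0$, the approximating tensors converge to $\Phi(Y^*,0)$ while the first $m$ groups diverge.

**Lemma 5.1.** *In a fast swamp, rule (3.2) gives $E_k\asymp(k+E_0^{-1/2})^{-2}$.*

*Proof.* The Newton decrement is invariant under linear changes of variable. So (4.6) gives $\nu_i\asymp\|\Delta_i\|$ in the $i$th update. By (3.3) and (4.2),

$$E-E^+\asymp\|\Delta\|^3,\qquad\|\zeta\|\le C\|\Delta\|^2\le C\sqrt E\|\Delta\|.\tag{5.2}$$

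In particular $E-E^+\le CE^{3/2}$. Hence $E_{k+1}^{-1/2}\le E_k^{-1/2}+C$, which is the lower bound.

Take $v$ as in Definition 2.2, and put $\pi=\langle v,p\rangle$. We have $\langle v,\Sigma\tau\rangle=0$. By (4.1) and (4.5),

$$\langle v,\rho\rangle\ge c\|\mu\|\ge cE-C\|\Delta\|^2.$$

For small $E$, (4.8), (5.2) and Young's inequality therefore give

$$\sqrt E\,(\pi^+-\pi)\ge cE^{3/2}-CE\|\Delta\|\ge c_1E^{3/2}-C_1(E-E^+).$$

Also, since $|\pi^+|\le C\sqrt{E^+}$,

$$(\sqrt E-\sqrt{E^+})\,|\pi^+|\le C_2(E-E^+).$$

Set $V=E-\delta\sqrt E\,\pi$. Choose $\delta>0$ so small that $V\asymp E$ and $\delta(C_1+C_2)\le1$. Then

$$V^+-V=-(E-E^+)-\delta\sqrt E(\pi^+-\pi)+\delta(\sqrt E-\sqrt{E^+})\pi^+\le-\delta c_1E^{3/2}\le-cV^{3/2}.$$

Hence $V_{k+1}^{-1/2}\ge V_k^{-1/2}+c$, which is the upper bound. □

**Lemma 5.2.** *Let $\underline\mu=\min_{j\le m}\mu^{(0)}_{j,1}$. For admissible step-sizes and every $N$,*

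$$\log(\underline\mu/E_N)\le C+C\sum\nolimits_{k<N}\sqrt{E_k}.\tag{5.3}$$

*If in addition the swamp is slow or the step-sizes are strictly admissible, then*

$$\log(\underline\mu/E_N)\le C+C\sum\nolimits_{k<N}\big(E_k+\sqrt{E_k-E_{k+1}}\big).\tag{5.4}$$

*Proof.* By (4.4), a sweep changes $\log\mu_{1,1}$ by $O(\|\Delta\|)$. Since $\|\Delta\|\le C\sqrt E$ and $\mu^{(N)}_{1,1}\le CE_N$, we obtain (5.3). For strictly admissible steps, $\Gamma_i\succeq cI$. Then $\|\Delta\|^2\le C(E-E^+)$, and (5.4) follows in the same way.

Now let the swamp be slow. The projection of $\ker\Sigma$ onto the coordinates $(j,1)$ is a subspace of $\mathbb R^m$ that misses the open positive orthant. By separation, there is $z\perp\ker\Sigma$, supported on these coordinates, with $z\ge0$ and $\sum_jz_{j,1}=1$. Write $z=\Sigma^\top v$, and put $\ell=\sum_jz_{j,1}\log\mu_{j,1}$. By (4.4), (4.8) and (4.5),

$$\ell^+-\ell=2\langle v,\Sigma\tau\rangle+O(E)=2\langle v,p^+-p\rangle+O\big(E+\sqrt{E-E^+}\big).$$

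Sum over the first $N$ sweeps. The momentum terms telescope and are bounded. Since $\ell_0\ge\log\underline\mu$ and $\ell_N\le\log E_N+C$, we obtain (5.4). □

**Theorem 5.3 (Optimal order in a swamp).** *Let $Y^*$ be a regular swamp, and run HAEN from any $\boldsymbol X^{(0)}\in\mathcal U$.*

1. *Strictly admissible step-sizes, including those of the ALS, give $E_k\le C/k$ and $\limsup kE_k\ge c$.*
2. *If the swamp is fast, rule (3.2) gives $E_k\asymp(k+E_0^{-1/2})^{-2}$.*
3. *All admissible step-sizes give $\limsup k^2E_k\ge c$.*
4. *If the swamp is slow, all admissible step-sizes give $\limsup kE_k\ge c$.*

*Moreover, for every large $N$ there is a starting point in $\mathcal U$ from which all admissible step-sizes with a given $\omega_0$ have $E_N\ge c/N^2$. In a slow swamp there is one from which they all have $E_N\ge c/N$.*

*Proof.* For strictly admissible steps, (4.2), (4.5) and Proposition 4.4 give $E-E^+\ge c\|\nabla G\|^2\ge cE^2$. Hence $E_k\le C/k$. Part 2 is Lemma 5.1.

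Suppose that (5.4) holds and that $E_k\le\eta/k$ for $k\ge k_0$. For $n\ge k_0$, the Cauchy–Schwarz inequality gives

$$\sum_{n\le k<2n}\big(E_k+\sqrt{E_k-E_{k+1}}\big)\le nE_n+\sqrt{nE_n}\le\eta+\sqrt\eta.$$

With $N=2^sk_0$, (5.4) becomes $s\log2\le C(\eta+\sqrt\eta)s+O(1)$. Letting $s\to\infty$ gives $\eta\ge c$. This completes parts 1 and 4.

If $E_k\le\eta/k^2$ for large $k$, then (5.3) gives $2\log N\le C\sqrt\eta\log N+O(1)$. This proves part 3.

For the last assertions, start with $x=0$ and $\mu_{j,1}=\underline\mu$ for all $j\le m$, so that $E_0\le C\underline\mu$. For $\underline\mu=N^{-2}$, the sum in (5.3) is at most $N\sqrt{E_0}\le C$. For $\underline\mu=N^{-1}$, the sum in (5.4) is at most $NE_0+\sqrt{NE_0}\le C$. In both cases $E_N\ge c\underline\mu$. □

A fixed proximal term makes the order worse.

**Proposition 5.4.** *Let $r=\max_jr_j$ and $\sigma=d/(d+r-1)<1$. Run HRAEN from $\mathcal U$, with all eigenvalues of $\hat\Omega$ in $(0,2]$. This includes the regularized ALS. Then $\limsup k^\sigma E_k>0$.*

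*Proof.* By (3.1) and (3.4), $\|\boldsymbol X^{(k+1)}-\boldsymbol X^{(k)}\|^2\le\frac2\alpha(E_k-E_{k+1})$. Suppose that $E_k=o(k^{-\sigma})$. Applying the Cauchy–Schwarz inequality on dyadic intervals gives $\|\boldsymbol X^{(N)}\|=o(N^{(1-\sigma)/2})$.

On the other hand, (5.1) gives $\|\boldsymbol X^{(N)}\|\ge cN^{\sigma(r-1)/(2d)}$ for large $N$. The two exponents are equal, a contradiction. □

## 6 The Parity Law

It remains to find out which swamps are fast. A swamp with a single diverging pair is always fast, because $\Sigma$ is then the $1\times1$ zero matrix. For the other types we assume $n_i\ge R$ for all $i$. Call $Y$ *independent* if, for each $i$, the $R$ coefficient vectors of $Y_i$ are linearly independent. Such points are dense.

**Lemma 6.1.** *Every independent $Y^*$ is a regular swamp of some tensor $\mathscr A$. Every tensor near $\mathscr A$ has a regular swamp near $Y^*$.*

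The proof is given in Appendix A.

**Lemma 6.2.** *For every skew-symmetric $T$ of order $R-q$, there is a sequence of independent points along which positive multiples of $\Sigma$ tend to $T$. If $d\ge4$, one may simultaneously prescribe the limit for the update order $2,1,3,\dots,d$.*

*Proof.* Let $B_1,\dots,B_d\succeq0$ have order $R-q$ and sum $I$. Choose vectors $\boldsymbol u_{i,a}\in\mathbb R^{n_i}$, $a\in\mathcal I$, that are orthogonal to $\boldsymbol e_1,\dots,\boldsymbol e_q$ and have Gram matrix $B_i$. Put

$$y_{ij}(t)=\boldsymbol e_1+\eta\Big((1-\delta_{j1})\boldsymbol e_j+\sum\nolimits_l\boldsymbol u_{i,(j,l)}\,t^{r_j-l}\Big).$$

Write $\iota_i(\boldsymbol u)=\boldsymbol e_1\circ\cdots\circ\boldsymbol u\circ\cdots\circ\boldsymbol e_1$, with $\boldsymbol u$ in position $i$. The space $\mathcal G$ is spanned by $P_1(0)=\boldsymbol e_1\circ\cdots\circ\boldsymbol e_1$ and the following tensors, shown with their limits as $\eta\to0$:

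$$\frac{P_j(0)-P_1(0)}\eta\to\sum_i\iota_i(\boldsymbol e_j)\quad(j\ge2),\qquad\frac{[t^{r_j-l}]P_j}\eta\to U_{(j,l)}:=\sum_i\iota_i(\boldsymbol u_{i,(j,l)}).$$

These $R$ limiting tensors are nonzero and mutually orthogonal, and $\|U_a\|=1$. Hence $Q$ converges. With $\Lambda=\operatorname{diag}(r_j-l)$, we get

$$\eta^{-1}Z_{a,i}\to\Lambda_{aa}\Big(\iota_i(\boldsymbol u_{i,a})-\sum\nolimits_b(B_i)_{ab}U_b\Big).$$

For $i\ne h$ this gives $\eta^{-2}\langle Z_{a,i},Z_{b,h}\rangle\to-(\Lambda B_iB_h\Lambda)_{ab}$. In terms of commutators,

$$\eta^{-2}\Sigma\to\tfrac12\Lambda\sum\nolimits_{h<i<d}[B_h,B_i]\,\Lambda.\tag{6.1}$$

The terms with $i=d$ have cancelled because $\sum_{h<d}B_h=I-B_d$.

Take a small $B_1\succ0$ with distinct eigenvalues. The map $B\mapsto[B_1,B]$ sends the symmetric matrices onto the skew-symmetric ones, and annihilates $I$. So for any skew-symmetric $T_1$ and small $\epsilon>0$, there is a small $B_2\succeq0$ with $[B_1,B_2]=\epsilon T_1$. Taking $B_i=0$ for $2<i<d$ gives the first limit.

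If $d\ge4$, choose in the same way a small $B_3\succeq0$ with $[B_1+B_2,B_3]=\epsilon T_2$. The sum in (6.1) is then $\epsilon(T_2+T_1)$. It becomes $\epsilon(T_2-T_1)$ when modes 1 and 2 are exchanged, so both limits can be prescribed.

Finally, $\Sigma$ is continuous wherever $\dim\mathcal G=R$. We may therefore perturb these points to independent ones. □

**Theorem 6.3 (Parity law).** *Let $d\ge3$ and $n_i\ge R$ for all $i$.*

1. *For almost every $\mathscr A$, every regular swamp with $R-q$ even is slow.*
2. *For almost every $\mathscr A$, a regular swamp with a single diverging group is fast if and only if the group has even size.*
3. *For each type with $R-q$ odd and $m\ge2$, fast swamps and slow swamps both occur on nonempty open sets of tensors. If $d\ge4$, there is also a nonempty open set on which a swamp is fast for the order $1,2,3,\dots,d$ and slow for the order $2,1,3,\dots,d$.*

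*Proof.* Fix a type. If $R-q$ is even, let $\vartheta(Y)=\det\Sigma$. Then $\vartheta\ne0$ implies that the swamp is slow. This case includes a single diverging group of odd size.

If $m=1$ and $r_1$ is even, let $\vartheta(Y)$ be the principal minor of $\Sigma$ that omits the index $(1,1)$, with the empty minor equal to 1. Here $\Sigma$ has odd order, so it has a null vector $v\neq0$. If $\vartheta\ne0$, then $v_{1,1}\ne0$, and the swamp is fast.

For parts 1 and 2, it therefore suffices to show that the tensors having a regular swamp with $\vartheta=0$ form a null set. The function $\vartheta$ is rational, and is defined on the open set $\mathcal O$ where (S1) holds. By Lemma 6.2 it is not identically zero.

We claim that its zero set is invariant under (2.3). At $\mu=0$ and for fixed $(g,\tau)$, this change is a linear bijection on each block that preserves $\Phi(\cdot,0)$. By the chain rule, it maps $\gamma y_i-\phi y_i'$ to $\tilde\gamma\tilde y_i-\tilde\phi\tilde y_i'$, where $\tilde\phi(\psi)=\phi\psi'$. It therefore preserves $\mathcal G$ and the range of $J$. It also maps $K$, and its subspace $\{\tau_{1,1}=0\}$, onto their counterparts at $\tilde Y$. Now $\Sigma$ is the matrix, in the coordinates $\tau$, of the form

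$$\tfrac12\sum\nolimits_{i,h}\operatorname{sgn}(i-h)\langle QJ_i\xi_i,QJ_h\tilde\xi_h\rangle$$

on $K$. The ranks of this form and of its restriction to the subspace are unchanged, which proves the claim.

By the normalization in Lemma 4.2, which uses only (S1), we can cover $\mathcal O$ by countably many open sets with the following property. Every point of such a set can be moved by (2.3) into one fixed ball $\mathcal S\subset\mathcal O$ of an affine space $Y^\circ+K(Y^\circ)^\perp$. The function $\vartheta$ does not vanish identically on $\mathcal S$, since it would then vanish on an open set. Hence its zeros form a null subset of $\mathcal S$.

On $\mathcal S$ we have $\operatorname{rank}J=\dim\mathcal S$. So the pairs $(Y,\mathscr N)$ with $Y\in\mathcal S$ and $\mathscr N\perp\operatorname{range}J$ form a manifold of dimension $n_1\cdots n_d$. The smooth map $(Y,\mathscr N)\mapsto\Phi(Y,0)+\mathscr N$ sends its null subset $\{\vartheta=0\}$ to a null set. By (S2), these countably many images contain every tensor in question. There are finitely many types, so parts 1 and 2 follow.

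For part 3, every line in $\mathbb R^{R-q}$ is the null space of a skew-symmetric matrix, because $R-q$ is odd. Nearby skew-symmetric matrices have nearby lines as null spaces. A line spanned by a positive vector gives fast swamps. A line spanned by $v$ with $v_{1,1}v_{2,1}<0$ gives slow ones. Lemmas 6.2 and 6.1 now supply the open sets. □

## 7 Concluding Remarks

We determined the best order that admissible step-sizes of HAEN can reach in a regular swamp. Relaxation factors bounded away from 0 and 2, as in the experiments of [16], can change only the constant in the order $k^{-1}$. The decrement rule reaches $k^{-2}$ whenever any admissible choice does. Since this rule allows $\beta=0$, the extra-gradient prediction cannot improve the order beyond scalar over-relaxation within the admissible range.

The results are local and concern persistent swamps. They do not cover transient swamps, exact fits with $F^*=0$, or groups whose terms do not become proportional. They also leave open the part of the step-size range of [16] in which some relaxation factors exceed 2. There $L$ is indefinite and the bound on $\zeta$ in (4.5) fails. Whether such steps can accelerate a slow swamp is an open question.

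## A Proof of Lemma 6.1

We first establish two facts at an independent $Y^*$.

- **(a)** $\ker J=K$.
- **(b)** The tensors $\partial\Phi/\partial\mu_{j,1}=[t^{r_j+1}]P_j$, $j\le m$, are linearly independent modulo the range of $J$.

Both are invariant under invertible linear maps in each mode. We may thus assume that the coefficient vectors are orthonormal.

**Reduction to one group.** Let $V_{ij}$ be the span of the coefficients of $y_{ij}$. Split each variation of $y_{ij}$ into its parts in $V_{ij}$ and $V_{ij}^\perp$. Since $d\ge3$, all the spaces $\bigotimes_hV_{hj}$ and $V_{1j}\otimes\cdots\otimes V_{ij}^\perp\otimes\cdots\otimes V_{dj}$ are mutually orthogonal. The map $J$ is injective on each part of the second kind, because the first $r_j$ coefficients of the outer product of the $y_{hj}$, $h\ne i$, are independent. It therefore suffices to treat one group, with $n_i=r$ and $y_i=\sum_{l=0}^{r-1}\boldsymbol e_lt^l$.

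Write a variation of $y_i$ as $\sum_l\boldsymbol e_l\Theta_i(t^l)$, where $\Theta_i$ is a linear operator on $\mathcal R=\mathbb R[t]/(t^r)$. Its image under $J$ is the multilinear form

$$(z_1,\dots,z_d)\mapsto\sum\nolimits_i[t^{r-1}]\,\Theta_i(z_i)\prod\nolimits_{h\ne i}z_h\tag{A.1}$$

on $\mathcal R$, written in the monomial basis.

**Proof of (a).** Suppose that (A.1) vanishes. After subtracting some $\xi(g,0)$, we have $\Theta_i(1)=0$ for $i\ge2$. Let $-\partial$ be the adjoint of $\Theta_1$ for the nondegenerate pairing $[t^{r-1}](z\tilde z)$. Then

$$\partial(z_2\cdots z_d)=\sum\nolimits_{i\ge2}\Theta_i(z_i)\prod\nolimits_{h\ne1,i}z_h.$$

Setting all but one argument equal to 1 gives $\Theta_i=\partial$ for $i\ge2$. Setting all but two equal to 1 shows that $\partial$ is a derivation. The derivations of $\mathcal R$ form a space of dimension $r-1$. Hence $\dim\ker J\le(d-1)r+r-1=\dim K$.

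**Proof of (b).** For $l_1+\dots+l_d=r+1$, the entry $(l_1,\dots,l_d)$ of (A.1) is $\sum_ib_i(l_i)$, where $b_i(l)=[t^{l-2}]\Theta_i(t^l)$ and $b_i(0)=b_i(1)=0$. Therefore the functional

$$\mathscr T\mapsto\sum_{l=1}^{r-1}\mathscr T_{l,\,r-l,\,1,0,\dots,0}-\sum_{l=2}^{r-1}\mathscr T_{l,\,r+1-l,\,0,0,\dots,0}$$

vanishes on the range of $J$. On $[t^{r+1}]P$ it equals $(r-1)-(r-2)=1$. This proves (b).

**Existence.** Return to the given $Y^*$, which satisfies (S1) by (a). By (b), there is $\mathscr N\perp\operatorname{range}J$ with $\langle\mathscr N,\partial\Phi/\partial\mu_{j,1}\rangle=1$ for all $j\le m$. Put $\mathscr A=\Phi(Y^*,0)-\epsilon\mathscr N$. Then $\nabla_YG=0$, $\kappa_j=\epsilon$ and $\mathbf H=J^\top J+O(\epsilon)$. So (S2) and (S3) hold for small $\epsilon>0$.

**Persistence.** For tensors near $\mathscr A$, the implicit function theorem gives a critical point $Y$ of $G(\cdot,0)$ restricted to $Y^*+K^\perp$, depending continuously on the tensor. The space $K(Y)$ remains complementary to $K^\perp$, and the gradient annihilates it by invariance. Thus $Y$ is a critical point in all variables. Its Hessian annihilates $K(Y)$ and is positive definite on a complement of $K(Y)$, which gives (S2). Conditions (S1) and (S3) are open. □
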